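# When Good Corrections Destabilize a Robot: Exact Thresholds for Human-Centric and Robot-Centric Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can learn from trajectories that a supervisor executes, which is "Human-Centric" (HC) sampling. It can also learn from corrections to its own trajectories, which is "Robot-Centric" (RC) sampling, as in DAgger. We ask whether RC can destabilize a robot when every correction is a good action. We consider linear dynamics, linear policies fit by least squares, and a nonlinear supervisor each of whose labels would shrink the state by a factor $\rho<1$ in some norm. Let $D$ be the distortion of that norm from a Euclidean norm. With long enough demonstrations, HC is stable for every $\rho<1$. We prove that DAgger has the exact threshold $\rho=1/(1+D)$. Below it, given a sufficient warm start, DAgger amplifies disturbances by a factor independent of horizon and dimension. Above it, every late iterate can be unstable, although the regret is logarithmic. In a Euclidean norm, the supervisor must therefore more than halve the state at each step. Replacing data aggregation with small gradient steps exactly doubles the threshold.

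## I. Introduction

In Learning from Demonstrations (LfD), a robot fits a policy to controls supplied by a supervisor. Since the fit is imperfect, the robot may reach states that the supervisor never visited. RC algorithms such as DAgger [2] respond by asking the supervisor how to recover from those states.

Laskey et al. [1] observed that this can backfire. In their point mass experiment, a linear policy is fit by least squares to a nonlinear supervisor. HC reaches the supervisor's performance and RC does not. Their user study adds that human corrections can be inconsistent. Their theorem, however, concerns a different setting: a finite tree with two constant policies.

The point mass experiment raises a quantitative question. Suppose that every label, at every state, would move the robot toward the goal. *How good must the labels be before RC inherits the supervisor's stability?*

We measure a label by the factor $\rho$ by which it would shrink the state, in a norm of distortion at most $D$. The answer is as follows.

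| Method | Threshold on $\rho$ | Euclidean norm ($D=1$) |
|---|---|---|
| HC, long demonstrations | $1$ | $1$ |
| RC with small gradient steps | $2/(1+D)$ | $1$ |
| DAgger, when it converges | $2/(1+D)$ | $1$ |
| DAgger | $1/(1+D)$ | $1/2$ |

Below each RC threshold, we bound the cost even for arbitrarily inconsistent supervisors. Above each, we give a noiseless environment and a deterministic state-feedback supervisor for which the cost of RC is exponential in the horizon. In these environments the supervisor reaches the goal in three steps, and HC is stable.

The first row follows from a classical argument. Our contribution is the other three. The main difficulty is the counterexample for the last row, since between the two RC thresholds DAgger can fail only by never settling.

## II. Related Work

We review the closest results on each form of sampling and the tools that we borrow.

**HC.** Foster et al. [3] showed that log-loss cloning of a realizable supervisor can avoid the usual horizon penalty. In continuous control, errors can compound exponentially [4], [5], and stability is often imposed as a constraint [4], [6]. It is classical that linearizing under a system's true state distribution respects its second moments [7]. Theorem V.1 is a finite-horizon version of that fact.

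**RC.** The guarantee of Ross et al. [2] is relative to the best fit on the visited states. That error can grow with the size of the states, so the guarantee does not itself imply stability. Cheng and Boots [8] showed that aggregation can diverge, and gave a condition for convergence. Lee et al. [9] extended this analysis to gradient updates, which they call Imitation Gradient. These conditions limit how strongly trajectories depend on the policy. We assume no such limit, and we study cost whether or not the iterates converge.

Recent work identifies settings that favor RC, including noisy supervisors [10], realizable value functions [11], and plasma control [12]. To our knowledge, no earlier work determines how much contraction a supervisor needs in order for RC to preserve stability.

**Online Learning.** Gradient descent has guarantees that do not follow from low regret [13], [14]. Our analysis of it is a quadratic case of the potential argument of Cai et al. [14]. The factor of two lost by aggregation is related to Hardy's inequality for running averages [15]. We attain it using a standard calculation for Müntz systems [16].

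## III. Problem Statement and Background

**Modeling Choices and Assumptions.** The goal is the origin of $\mathbb R^n$, and the dynamics are
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad 0\le t<T.$$
The matrix $\Sigma_0=\mathbb E x_0x_0^\top$ is finite and positive definite. The disturbances $w_t$ are i.i.d., centered, and independent of the past, with covariance $W\succeq0$.

When the supervisor labels a state $x$ with a control $\tilde u$, we call $y=Ax+B\tilde u$ its *target*. The supervisor is *$\rho$-contracting* in a norm $\|\cdot\|$, where $\rho<1$, if every label satisfies
$$\|y\|\le\rho\|x\|.$$
Labels may be randomized and may depend on the iteration and the past of the rollout. A supervisor is *fixed* if its label is a deterministic function of the current state.

The norm has *distortion at most $D$* if $|x|\le\|x\|\le D|x|$ for some Euclidean norm $|x|=(x^\top Px)^{1/2}$. For example, $\ell_1$ and $\ell_\infty$ have distortion at most $\sqrt n$. The learner knows neither the dynamics nor the norm.

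**Objective.** A policy $u=Kx$ has closed-loop matrix $M=A+BK$. We compare its cost with the energy entering the system:
$$J(M)=\mathbb E\sum_{t<T}\|x_t\|^2,\qquad \mathcal E=\mathbb E\|x_0\|^2+T\,\mathbb E\|w_0\|^2 .$$
Whenever $x_{t+1}=g_t+w_t$, Minkowski's inequality gives
$$\sqrt J\le\sqrt{\mathcal E}+\Big(\mathbb E\sum_{t<T}\|g_t\|^2\Big)^{1/2}.\tag{1}$$
Thus a contracting supervisor has cost $J_*\le\mathcal E/(1-\rho)^2$. We seek a bound of the same form for the robot.

We write $\mathbb E_*\sum$ and $\mathbb E_k\sum$ for expected sums over $t<T$ along demonstrations and along rollouts of the $k$th policy. All algorithms use exact expectations, so no failure below is due to sampling error.

**HC.** The HC policy $K_0$ is the least-squares fit of $\tilde u$ on $x$ under $\mathbb E_*\sum$.

**RC.** Starting from $K_0$, iteration $k$ rolls out $K_k$ and has the supervisor label every visited state. Define
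$$\Gamma_k=\mathbb E_k\sum xx^\top,\qquad R_k=\mathbb E_k\sum(y-M_kx)x^\top,$$
and define $\Gamma_*$ likewise. We consider two updates.

*1) DAgger.* The policy is refit to all the data. The demonstrations have integer weight $m\ge1$, and each iteration has weight one. Since $Ax$ is linear in $x$, the matrix $M_k$ is the least-squares fit of $y$ on $x$. Hence
$$M_{k+1}=M_k+R_kG_{k+1}^{-1},\qquad G_k=m\Gamma_*+\sum_{j<k}\Gamma_j.\tag{2}$$

*2) Imitation Gradient.* In a run of $N$ iterations, set $K_{k+1}=K_k+\eta\,\mathbb E_k\sum(\tilde u-K_kx)x^\top$ with $\eta=(\log N)/N$. Then $M_{k+1}=M_k+\eta R_k$.

## IV. Analysis of Two Examples

We first isolate two ways in which least squares can exaggerate a label. Both can be computed in closed form.

### A. Label Geometry

Consider a planar robot with $x_{t+1}=x_t+u_t$ and $x_0\sim\mathcal N(0,I)$. The supervisor aims at the opposite corner of a smaller square:
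$$y=-\rho\|x\|_\infty\operatorname{sign}(x).$$
It is $\rho$-contracting in $\ell_\infty$.

By symmetry, every $M_k$ is a multiple of $I$. The robot's states are therefore isotropic Gaussians. With $g\sim\mathcal N(0,I)$, the least-squares slope on each RC batch is
$$-\rho\,\frac{\mathbb E\|g\|_\infty\|g\|_1}{2}=-\rho\Big(\frac12+\frac2\pi\Big).$$
The relative weight of the demonstrations vanishes, so DAgger converges to this slope for every $m$.

For $\rho=0.95$ the slope is about $-1.08$, which is unstable. In contrast, a demonstration reaches a diagonal in one step and then obeys $y=-\rho x$. The HC slope tends to about $-0.958$ as $T\to\infty$.

### B. Data Aggregation

The second effect occurs even in a Euclidean norm. Regress the unit-modulus signal $\theta^{i\omega}$ on the features $\theta^{i\omega_1},\dots,\theta^{i\omega_d}$ over $0<\theta\le1$, where all the frequencies are real and distinct. The Gram matrix and the row vector $\beta$ of coefficients satisfy
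$$\mathcal C_{jl}=\frac1{1+i(\omega_j-\omega_l)},\qquad(\beta\mathcal C)_l=\frac1{1+i(\omega-\omega_l)} .$$
At the latest point, $\theta=1$, the signal is $1$ and the prediction is $\kappa=\beta\mathbf 1$. Let $\Omega=\operatorname{diag}(\omega_j)$.

**Lemma IV.1.** *We have $i\beta(\omega I-\Omega)\mathcal C=(1-\kappa)\mathbf 1^\top$. Moreover, $d$ and the frequencies can be chosen, with $\omega_1=0$, so that $\kappa$ is arbitrarily close to $2$.*

*Proof.* The identity follows entrywise from
$$i(\omega-\omega_j)=[1+i(\omega-\omega_l)]-[1+i(\omega_j-\omega_l)].$$

The rational function
$$f(z)=\frac1{1+i\omega-z}-\sum_j\frac{\beta_j}{1+i\omega_j-z}$$
vanishes at the $d$ points $i\omega_l$, and its numerator has degree at most $d$. Comparing behavior at infinity gives
$$f(z)=\frac{1-\kappa}{1+i\omega-z}\prod_j\frac{i\omega_j-z}{1+i\omega_j-z}.$$
The residue at $1+i\omega$ now yields
$$1-\kappa=\prod_j\frac{i(\omega-\omega_j)}{1+i(\omega-\omega_j)}.$$
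Take $d\ge3$ and $\omega=\cot(\pi/d)$, and let every $\omega_j$ tend to zero. Each factor tends to $\cos(\pi/d)e^{i\pi/d}$. Thus $\kappa\to1+\cos^d(\pi/d)$, which tends to $2$ as $d\to\infty$. ∎

By scaling, the fit over $(0,\nu]$ predicts $\kappa\nu^{i\omega}$ at $\nu$. Collecting more data never reduces the overshoot.

## V. Theoretical Analysis

We first prove the guarantees, and then show that neither RC threshold can be improved.

### A. Stability of HC

**Theorem V.1.** *Suppose that $\mathbb E_*x_Tx_T^\top\preceq\tau(\Sigma_0+TW)$ for some $\tau<1$. Then $M_0$ is stable. For every positive semidefinite quadratic stage cost in $(x,u)$, the robot's total expected cost is at most $1/(1-\tau)$ times the supervisor's. In particular, $J(M_0)\le D^2J_*/(1-\tau)$.*

*Proof.* Put $Z=\Sigma_0+TW$. Least-squares residuals are orthogonal to the state, so
$$M_0\Gamma_*M_0^\top\preceq\mathbb E_*\sum yy^\top=\Gamma_*+\mathbb E_*x_Tx_T^\top-Z\preceq\Gamma_*-(1-\tau)Z.$$
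Iterating gives $\sum_{j\ge0}M_0^jZ(M_0^j)^\top\preceq\Gamma_*/(1-\tau)$. Since $Z\succ0$, the matrix $M_0$ is stable. This series also dominates
$$\Gamma_0=\sum_{j<T}M_0^j\big(\Sigma_0+(T-1-j)W\big)(M_0^j)^\top .$$
Finally, orthogonality gives
$$\binom{I}{K_0}\Gamma_*\binom{I}{K_0}^{\!\top}\preceq\mathbb E_*\sum\binom{x}{\tilde u}\binom{x}{\tilde u}^{\!\top},$$
which extends the comparison to controls. ∎

For a contracting supervisor, $\mathbb E_*\|x_T\|^2$ is bounded in $T$, and it tends to zero if $W=0$. So if $W=0$ or $W\succ0$, we can take $\tau\to0$ as $T\to\infty$.

### B. Stability of RC

**Theorem V.2.** *Let the supervisor be $\rho$-contracting in a norm of distortion at most $D$. The bound*
$$\limsup_{N\to\infty}\frac1N\sum_{k<N}J(M_k)\le\frac{\mathcal E}{(1-\gamma)^2}\tag{3}$$
*holds in each of the following cases, provided that $\gamma<1$:*

- *(a) DAgger with $m\ge m_0$ and $\gamma=\rho(1+D)$, where $m_0$ depends only on the environment, the norm, $\rho$, $D$ and $T$;*
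- *(b) Imitation Gradient, with $\gamma=\rho(1+D)/2$;*
- *(c) any run of DAgger in which $M_k$ converges, with $\gamma=\rho(1+D)/2$.*

*Proof.* Let $\Phi(M)=\operatorname{tr}(M^\top PM)$ and $S_N=\sum_{k<N}J(M_k)$. For a vector $g$ attached to each visited state, write
$$\|g\|_N^2=\sum_{k<N}\mathbb E_k\sum\|g\|^2,\qquad |g|_N^2=\sum_{k<N}\mathbb E_k\sum|g|^2 .$$
Let $\hat y=M_kx$ in iteration $k$. Contraction and (1) give
$$|y|_N\le\|y\|_N\le\rho\sqrt{S_N},\qquad\sqrt{S_N}\le\sqrt{N\mathcal E}+\|\hat y\|_N.\tag{4}$$
Since $T$ is fixed and $\|y\|\le\|x\|$, the quantity $\Phi(R_k)$ is bounded by a fixed polynomial in $\Phi(M_k)$. Constants $C$ below do not depend on $m$ or $N$.

*(a)* Let $\mathcal L_k(M)$ be the total of $|y-Mx|^2$ over the weighted data available before iteration $k$. It is minimized by $M_k$. By (2),
$$\mathcal L_{k+1}(M_k)=\mathcal L_{k+1}(M_{k+1})+\chi_k,$$
where, with $\sigma=\lambda_{\min}(\Sigma_0)$,
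$$\chi_k=\operatorname{tr}(PR_kG_{k+1}^{-1}R_k^\top)\le\frac{\Phi(R_k)}{\sigma(m+k+1)}.$$
Telescoping, and then using $\mathcal L_N(M_N)\le\mathcal L_N(0)$, gives
$$|y-\hat y|_N^2\le\mathcal L_N(M_N)+\sum_{k<N}\chi_k\le\rho^2S_N+mJ_*+\sum_{k<N}\chi_k.\tag{5}$$
Since $\|\hat y\|_N\le\|y\|_N+D|y-\hat y|_N$, inequality (4) becomes
$$(1-\gamma)\sqrt{S_N}\le\sqrt{N\mathcal E}+D\Big(mJ_*+\sum_{k<N}\chi_k\Big)^{1/2}.\tag{6}$$

Suppose that $\chi_k\le1$ for all $k<N$. Then $S_N\le C(m+N)$, and so
$$\sigma(m+N)\Phi(M_N)\le\operatorname{tr}(PM_NG_NM_N^\top)\le\mathcal L_N(0)\le C(m+N).$$
It follows that $\Phi(R_N)\le C$ and $\chi_N\le C/(m+N+1)$. For large $m$ this is at most one, which closes the induction. Thus $\sum_{k<N}\chi_k=O(\log N)$, and (6) implies (3).

*(b)* Expand $\Phi(M_k+\eta R_k)$, and use the identity $4\hat y^\top P(y-\hat y)=|y|^2-|2\hat y-y|^2$. Summing over $k<j$, for any $j\le N$, gives
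$$|2\hat y-y|_j^2+\frac2\eta\Phi(M_j)=|y|_j^2+X_j,\qquad X_j=\frac2\eta\Phi(M_0)+2\eta\sum_{k<j}\Phi(R_k).\tag{7}$$
Since $2\|\hat y\|_j\le\|y\|_j+D|2\hat y-y|_j$, we obtain
$$(1-\gamma)\sqrt{S_j}\le\sqrt{j\mathcal E}+\tfrac D2\sqrt{X_j}.\tag{8}$$

Suppose that $\eta\Phi(R_k)\le1$ for all $k<j$. Then $X_j$ and $S_j$ are at most $CN$, and (7) gives $\Phi(M_j)\le C\log N$. Hence $\eta\Phi(R_j)\le C(\log N)^C/N$, which closes the induction for large $N$. Consequently $X_N=o(N)$, and (8) implies (3).

*(c)* On the aggregate data, the normal equations give $\sum|2M_Nx-y|^2=\sum|y|^2$. The triangle inequality used in (b) then gives
$$\sum\|M_Nx\|^2\le\gamma^2\sum\|x\|^2.$$
Divide by $N$ and let $M_N\to M$. By continuity, $\mathbb E\sum\|Mx\|^2\le\gamma^2J(M)$ along rollouts of $M$. Now apply (1). ∎

### C. Convergence to an Unstable Policy

Both counterexamples take $A=0$, $B=I$ and $W=0$, so that labels equal targets. We regard complex vector spaces as real ones. If a data set is invariant under $(x,y)\mapsto(ix,iy)$, its unique real least-squares fit commutes with $i$. It therefore solves the complex normal equations. Every complex data set below has this invariance.

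In the remaining proofs, $|\cdot|$ is the standard Euclidean norm and $^*$ is the conjugate transpose. The next lemma is the extreme form of the example in Section IV-A.

**Lemma V.3.** *Let $D\ge1$, and let $q\ge\max(2,D^2)$ be an integer. There exist*

- *a complex norm on $\mathbb C^q$ with $|x|\le\|x\|_D\le D|x|$;*
- *a finitely supported random vector $s$ with $|s|=1$, whose law is invariant under multiplication by $i$;*
- *a map $h$ on the complex lines through the values of $s$, with $h(cs)=ch(s)$ for $c\in\mathbb C$;*

*such that $\mathbb E\,h(s)h(s)^*$ is a multiple of $I$ and*
$$\mathbb E\,ss^*=\mathbb E\,h(s)s^*=I/q,\qquad\|h(s)\|_D=\frac2{1+D}\|s\|_D.$$
*If $D>1$, then $h(s)$ lies on none of these lines.*

*Proof.* Define
$$\|x\|_D=\max\{\operatorname{Re}f^*x:\ \|f\|_\infty\le1,\ |f|\le D\}.$$
Draw a uniform index $j$ and independent uniform phases $\sigma_1,\dots,\sigma_q\in\{\pm1,\pm i\}$. Set $e=\sigma_je_j$. Let $f_j=\sigma_j$, and let $f_l=\sigma_l\sqrt{(D^2-1)/(q-1)}$ for $l\ne j$. Then $f$ is feasible in the maximum, and $|f|=D$.

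Put $s'=(e+f/D)/2$. We have $\|e\|_D=1$. Testing against $f$ shows that $\|s'\|_D\ge(1+D)/2$, and the triangle inequality gives equality.

The unique largest coordinate of $s'$ is the $j$th. Thus $h(x)=2x_je_j/(1+1/D)$ is well defined on the lines through the values of $s'$, and $h(s')=e$.

Finally, $\mathbb Eee^*=\mathbb Eef^*=I/q$ and $\mathbb Eff^*=D^2I/q$. Hence
$$\mathbb Es's'^*=\mathbb Ees'^*=\frac{1+1/D}{2q}I.$$
The length $|s'|^2=(1+1/D)/2$ is constant, so we take $s=s'/|s'|$. If $D>1$, no coordinate of $s$ vanishes, whereas $h(s)$ lies on a coordinate axis. ∎

**Theorem V.4.** *Let $2/(1+D)<\rho<1$ and $\lambda=\rho(1+D)/2>1$. There exist an environment and a fixed supervisor, $\rho$-contracting in a norm of distortion at most $D$, such that for all $T\ge2$ and $m\ge1$:*

- *every demonstration reaches the goal in two steps;*
- *DAgger converges to $\lambda I$, whose cost is $\mathcal E\sum_{t<T}\lambda^{2t}$;*
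- *the iterates $N/2\le k\le N$ of Imitation Gradient tend uniformly to $\lambda I$ as $N\to\infty$.*

*Proof.* Take $x_0=s$. The supervisor's target is $\lambda h(x)$ where $h$ is defined, and zero elsewhere. A demonstration visits $s$, then $\lambda h(s)$, then $0$. Thus $G_0$ is a multiple of $I$, and $M_0=\alpha_0I$ with $0<\alpha_0<\lambda$.

If $M_k=\alpha_kI$, the robot visits only multiples of $s$. Hence $\Gamma_k$ is a multiple of $I$, and $R_k=(\lambda-\alpha_k)\Gamma_k$.

For DAgger, (2) shows that $(\lambda-\alpha_k)G_k$ is constant. Since $G_k$ grows without bound, $\alpha_k\to\lambda$.

For Imitation Gradient, $\lambda-\alpha_{k+1}=(1-\eta g_k)(\lambda-\alpha_k)$, where $g_k$ lies between two positive constants as long as $\alpha_k\in[0,\lambda]$. The claim follows from $\eta\to0$ and $\eta N\to\infty$. ∎

### D. Instability without Convergence

We now show that aggregation loses a further factor of two. The idea is to make the robot's own states supply the features of Lemma IV.1, with the iteration count playing the role of $\theta$.

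**Theorem V.5.** *Let $D\ge1$, $1/(1+D)<\rho<1$ and $1<\lambda<\rho(1+D)$. There exist a noiseless environment, a norm of distortion at most $D$, and a constant $c_0>0$ with the following property. For all $T\ge3$ and $m\ge1$, there is a fixed $\rho$-contracting supervisor such that:*

- *every demonstration reaches the goal in three steps, so Theorem V.1 holds with $\tau=0$;*
- *the DAgger iterates are bounded and have regret $O(\log N)$;*
- *all but finitely many iterates have spectral radius $\lambda$ and cost at least $c_0\lambda^{2T}$.*

*Proof.* Steps 1–4 construct labels that may depend on the iteration, the time and the initial state. Step 5 produces a fixed supervisor. In preparation for it, Steps 1–4 give time $t$ the weight $\mu_t$, where $\mu_{T-1}=1/2$ and all other weights are one.

*Step 1: The environment.* By Lemma IV.1, choose frequencies with $\omega_1=0$ such that
$$\rho':=\frac{2\lambda}{(1+D)|\kappa|}<\rho .$$
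Define the $d\times d$ matrices
$$Q=\mathbf 1(\beta/\kappa+e_1^\top)-I,\qquad \dot Q=i(\omega Q+\Omega Q-Q\Omega).$$
The equality $\beta\mathbf 1=\kappa$ and the identity in the lemma give
$$Q\mathbf 1=\mathbf 1,\quad Q^2=I,\quad e_1^\top Q=\beta/\kappa,\quad e_1^\top\dot Q\,\mathcal C=(1/\kappa-1)\mathbf 1^\top.\tag{9}$$

A state is $x=(x^0,z)$, where $z=(z^1,\dots,z^d)$ and every block lies in $\mathbb C^q$. Matrices of order $d$ or $d+1$ act blockwise. The norm
$$\|x\|^2=\varepsilon^{-2}|x^0|^2+\|z^1\|_D^2+\varepsilon^2\sum_{j\ge2}|z^j|^2$$
has distortion at most $D$. The initial state is $x_0=(s,\delta\xi)$. Here $s$ comes from Lemma V.3, and the entries of $\xi$ are uniform on $\{\pm1,\pm i\}/\sqrt q$, independent of each other and of $s$.

We will choose small parameters $\delta$, $\varepsilon$ and $\zeta$, in that order. Constants in $O(\cdot)$ are independent of these parameters and of $T,m,k,t$. A term $o(1)$ tends to zero with $\zeta$, uniformly in $k$ and $t$, when the other parameters are fixed.

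*Step 2: The intended iterates.* With $\nu=m+k$, put
$$U_k=\nu^{i\Omega},\quad\psi_k=\nu^{i\omega},\quad v_k=U_k\mathbf 1,\quad a_k=\min\{\lambda,\ \zeta\log^+(\zeta\nu/m)\}.$$
Define
$$M_k=\begin{pmatrix}0&0\\ v_k&a_k\psi_kU_kQU_k^*\end{pmatrix}.$$
These matrices are bounded. The spectral radius $a_k$ starts at zero and eventually equals $\lambda$.

Dropping the index $k$, the rollout for $t\ge1$ is $x_t=(0,z_t)$, where
$$z_t=(a\psi)^{t-1}U\big(\mathbf 1\otimes s+\delta a\psi\,Q^tU^*\xi\big),\tag{10}$$
with the convention $0^0=1$. Omit the common factor $I/q$ from second moments. Then $\Gamma_k=\operatorname{diag}(1,U_k\Gamma(a_k)U_k^*)$, where
$$\Gamma(a)=V\,\mathbf 1\mathbf 1^\top+\delta^2\sum_{t=0}^{T-1}\mu_ta^{2t}Q^t(Q^t)^*,\qquad V=\sum_{t=1}^{T-1}\mu_ta^{2t-2}\ge1 .$$
The sum $\sum_t\mu_ta^{2t}$ lies between $V$ and $(1+\lambda^2)V$, and $Q^t\in\{I,Q\}$. Therefore
$$\Lambda:=\Gamma(a)/V=\mathbf 1\mathbf 1^\top+\delta^2\Delta,\qquad\Delta\succ0,\quad\Delta=O(1),\quad\Delta^{-1}=O(1).\tag{11}$$

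Step 5 will supply demonstrations whose fit is $M_0$, with $G_0=m\operatorname{diag}(1,\delta^2I+2v_0v_0^*)$. Write $G_k=G_0+\sum_{j<k}\Gamma_j=\operatorname{diag}(\nu,H_k)$.

*Step 3: Labels that produce these iterates.* Set
$$L_k=M_{k+1}+(M_{k+1}-M_k)G_k\Gamma_k^{-1}.$$
Use the labels $y_{k,0}=L_kx_0$ and
$$y_{k,t}=L_kx_t+\big(0,\ \kappa^{-1}(a_k\psi_k)^t\,e_1\otimes(h(s)-s)\big),\qquad t\ge1 .$$
The added term is uncorrelated with $s$ and $\xi$, and hence with $x_t$. The batch therefore has cross moment $L_k\Gamma_k$. Since
$$M_kG_k+L_k\Gamma_k=M_{k+1}G_{k+1},$$
DAgger follows the intended sequence exactly.

The top block row of $L_k$ is zero. Its lower left block is $v_{k+1}+\nu(v_{k+1}-v_k)=O(1)$. We claim that its lower right block is
$$\psi_kU_k\big(a_kF+o(1)\big)U_k^*,\qquad F=Q+\dot Q(\Lambda\circ\mathcal C)\Lambda^{-1},\tag{12}$$
where $\circ$ is the entrywise product and $\Lambda$ is evaluated at $a_k$.

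If $a_{k+1}=0$, the block is zero and the claim holds. Otherwise $\nu+1>m/\zeta$, so $m/\nu=o(1)$. Also $\nu|a_{k+1}-a_k|\le\zeta$. Taylor expansion shows that the lower right block of $\nu(M_{k+1}-M_k)$ is $\psi_kU_k(a_k\dot Q+o(1))U_k^*$.

Next, with $\theta_j=(m+j)/\nu$,
$$\frac1\nu U_k^*H_kU_k=\frac1\nu\sum_{j<k}\theta_j^{i\Omega}\,\Gamma(a_j)\,\theta_j^{-i\Omega}+o(1).$$
We have $|a_j-a_k|\le\zeta\log(1/\theta_j)$ and $\sum_{j<k}\log(1/\theta_j)\le\nu$. Since $\Gamma$ is Lipschitz on $[0,\lambda]$, replacing each $a_j$ by $a_k$ changes the expression by $o(1)$. The resulting Riemann sum is within $o(1)$ of
$$\int_0^1\theta^{i\Omega}\,\Gamma(a_k)\,\theta^{-i\Omega}\,d\theta=\Gamma(a_k)\circ\mathcal C.$$
Substitution into $L_k$ proves (12).

*Step 4: The labels contract.* By (11), $\Lambda^{-1}=O(\delta^{-2})$ and $\mathbf 1^\top\Lambda^{-1}\mathbf 1\le1$. Hence $\Lambda^{-1}\mathbf 1=O(\delta^{-1})$.

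Also $\Lambda\circ\mathcal C=\mathcal C+O(\delta^2)$ and $\mathbf 1^\top=e_1^\top\Lambda+O(\delta^2)$. By (9), there is a row vector $g=O(1)$ such that
$$e_1^\top F=\beta/\kappa+(1/\kappa-1)e_1^\top+\delta^2g\Lambda^{-1}.$$
It follows that
$$e_1^\top F\mathbf 1=1/\kappa+O(\delta),\qquad e_1^\top F=O(1),\qquad F=O(\delta^{-2}).$$

Since $e_1^\top U=e_1^\top$, equations (10) and (12) show that, for $t\ge1$, the $z^1$ block of $y_{k,t}$ is
$$(a\psi)^{t-1}\big(a\psi\,h(s)/\kappa+O(\delta)+o(1)\big).$$
Lemma V.3 now gives
$$\|y_{k,t}\|\le a^{t-1}\big(\rho'\|s\|_D+O(\delta+\varepsilon\delta^{-2})+o(1)\big),$$
whereas
$$\|x_t\|\ge a^{t-1}\big(\|s\|_D-O(\delta)\big).\tag{13}$$
At time zero, $\|y_{k,0}\|\le O(\delta^{-1})+o(1)$ and $\|M_0x_0\|=O(1)$, while $\|x_0\|\ge1/\varepsilon$.

Recall that $\rho'<\rho$ and $\|s\|_D\ge1$. Choose $\delta$ and then $\varepsilon$ small, independently of $T$ and $m$. Then choose $\zeta$ small. We obtain
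$$\|y_{k,t}\|\le\rho\|x_t\|\quad(t\ge1),\qquad \max\{\|2y_{k,0}\|,\|2M_0x_0\|\}\le\rho\|x_0\|.\tag{14}$$

*Step 5: A fixed supervisor.* Enlarge the state to $(p,x,c)$, where $p$ is a buffer with the same dimension as $x$ and $c$ is real. Use the squared norm $\rho^{-2}\|p\|^2+\|x\|^2+c^2$, which preserves the distortion bound.

With equal probability, an episode is *delayed* and starts at $(x_0,0,\pm j)$, or is *prompt* and starts at $(0,x_0,\pm j)$. The positive integer $j$ indexes the value of $x_0$ together with the episode type. The sign is independent and fair. This initial distribution has $\Sigma_0\succ0$ and does not depend on $T$ or $m$.

Fix a transcendental $r\in(0,\rho)$, and assign targets as follows.

- The $p$ target is always zero.
- The $c$ target is $rc$ if $c$ is an integer, and zero otherwise.
- At time zero, the $x$ target is $p$.
- At time one of a delayed demonstration, the $x$ target is $2M_0x_0$.
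- In a delayed rollout of iteration $k$, the $x$ target is $2y_{k,0}$ at time one, and $y_{k,t}$ at time $t+1$ for $t\ge1$.
- In a prompt rollout of iteration $k$, the $x$ target is $y_{k,t}$ at time $t\ge1$.
- Every other $x$ target is zero.

These targets contract by (14). Demonstrations reach the origin by time three, and their $x$ block has the fit $M_0$ and the matrix $G_0$ required in Step 2.

The regression decouples, by induction on $k$. The fair sign cancels all cross moments between $c$ and the other coordinates. The blocks $p$ and $x$ are never both nonzero. In the $x$ block, the state $M_k^tx_0$ has weight $\mu_t$ and average target $y_{k,t}$. By Step 3, the learned closed loop is
$$(p,x,c)\mapsto(0,\ p+M_kx,\ \alpha_kc).$$
Provided that $c$ is never a nonzero integer after time zero, the slope $\alpha_k$ satisfies
$$\frac r{\alpha_k}=\frac{m(1+r^2)+\sum_{l<k}\sum_{t<T}\alpha_l^{2t}}{m+k}.$$

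This recursion defines rational functions of $r$ with rational coefficients. Since $T\ge3$, induction gives the formal expansion
$$r/\alpha_k=1+r^2-\frac{k}{m+k}\,r^4+\cdots.$$
Thus the functions $j$, $jr$ and $j\alpha_k^t$, for $k\ge0$ and $t\ge1$, are pairwise distinct. Indeed, the leading term identifies $j$ and $t$, and the later terms identify $k$ or a demonstration.

Because $r$ is transcendental, the values of these functions are also distinct, and only the values $j$ are integers. This verifies the proviso. It also shows that a nonzero $|c|$ determines the initial state, the episode type, the time and, after time zero, the iteration. At visited states with $c=0$, all targets are zero. The targets are therefore a function of the current state, which we extend by zero to unvisited states.

Finally, once $a_k=\lambda$, the closed loop has spectral radius $\lambda$. Applying (13) to prompt episodes at $t=T-1$ gives cost at least $c_0\lambda^{2T}$. The iterates are bounded, so for fixed $T$ and $m$ the first inequality in (5) gives logarithmic regret. ∎

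## VI. Discussion and Future Work

The quality of individual corrections determines exactly when least-squares RC is guaranteed to inherit stability. The geometry of the supervisor's norm can inflate its contraction factor by $(1+D)/2$. Aggregation can double the result. Small gradient steps remove the second effect but not the first.

The RC guarantees also cover more expressive policies $u=K\varphi(x)$. It suffices that $\varphi$ is continuous, grows at most linearly, includes the coordinates of $x$, and satisfies $\mathbb E\varphi(x_0)\varphi(x_0)^\top\succ0$. The proof of Theorem V.2 then applies with $\varphi(x)$ as the regressor. The HC guarantee relies on a linear closed loop, so we claim no advantage for HC with such policies.

The thresholds are worst-case over dimension and assume exact expectations. The supervisor of Theorem V.5 is discontinuous and depends on $T$ and $m$, and its environment is poorly conditioned. It remains open whether a smooth supervisor can force the full factor of two, and what the thresholds are with Gaussian initial states and disturbances.
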